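# A Sharp Convergence Threshold for Dynamic Regularization in Interior Point Methods for Linear and Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how freely the regularization matrices of an interior point method may change from one iteration to the next. We allow arbitrary non-diagonal primal and dual matrices, subject only to the bounds $\theta\rho I\preceq R_p\preceq\rho I$ and $\theta\delta I\preceq R_d\preceq\delta I$, where $0\le\theta\le1$. We prove that a long-step infeasible method, which takes one Newton step per proximal sub-problem, converges on every solvable convex quadratic program when $(1-\theta)\sqrt{\rho\delta}\,\chi<1$. The constant $\chi$ depends only on the constraint matrix and the Hessian. In linear programming it is the largest norm of the inverse of a basis. No assumption is made on rank, interior points or boundedness of the iterates, and a simple safeguard makes the convergence linear. We then show that the constant 1 is best possible for every $\theta<1$. For linear programs with $\theta=0$, it is best possible for each individual constraint matrix. Finally, we deduce convergence guarantees for the non-diagonal regularization matrices of Pougkakiotis and Gondzio.

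## 1 Introduction

This paper deals with regularized primal-dual Interior Point Methods (IPMs) for linear and convex quadratic programming. The Newton systems of an IPM become ill-conditioned near a solution, and they are singular if the constraints are dependent. The usual remedy is to add a primal matrix $R_p$ and a dual matrix $R_d$ to their diagonal blocks. This amounts to taking a Newton step on a proximal sub-problem centred at the current iterate.

There are good reasons to choose these matrices afresh at every iteration. Altman and Gondzio [1] select them pivot by pivot during the factorization. Pougkakiotis and Gondzio [13] go further. Their model admits arbitrary positive definite matrices, and they use this freedom to cancel off-diagonal entries of the Newton system. The resulting matrices depend on a partition of the columns, and they jump whenever the partition changes. The analysis in [13] concerns the spectrum of a single Newton system. It does not address whether a sequence of such steps converges.

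The convergence results that we know of restrict the matrices much more. Friedlander and Orban [6] use multiples of the identity, and assume that the Newton directions stay bounded (see the discussion in [3]). The method of [14] has polynomial complexity, but it uses multiples of the identity which vanish with the barrier parameter, and it moves the proximal centre only when a test is passed. Cipolla and Gondzio [3] fix the regularization and solve each sub-problem to a prescribed accuracy.

A similar restriction appears when the sub-problems are solved exactly. The proximal method of multipliers converges in any fixed metric [16]. Its variable metric extensions [4, 9, 10, 12, 17] impose conditions, typically summable variation, which force the metrics to settle down up to a scalar factor. For minimization problems such conditions can be avoided, because the objective decreases in every metric [2]. A primal-dual iteration has no such objective.

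We therefore ask how large the fluctuations of the matrices may be if they never settle down. Suppose that the eigenvalues of $R_p$ lie in $[\theta\rho,\rho]$ and those of $R_d$ in $[\theta\delta,\delta]$. We show that convergence is guaranteed when

$$(1-\theta)\sqrt{\rho\delta}\;\chi<1,$$

where $\chi$ is a classical condition number of the problem matrices, and that it can fail when the left-hand side exceeds 1. In particular, a static regularization may be arbitrarily large, and so may a dynamic one that acts on only one block. The same threshold governs the proximal method of multipliers.

The proof does not use the distance to a solution as a merit function. It starts from the fact that solutions are Lipschitz continuous in the right-hand side, although not in the cost vector (cf. [11]). This bounds the mixed second differences of the optimal value, so that the solution map is close to a gradient field. We build a Lyapunov function from an approximate potential of this field. The idea of combining a sector inequality with a potential of the non-linearity comes from absolute stability theory; see [8] for its use in optimization.

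Section 2 presents the algorithm and the condition number $\chi$. In Section 3 we prove convergence below the threshold. In Section 4 we show that the threshold is sharp and apply it to the matrices of [13], first for linear and then for quadratic programming. Section 5 contains our conclusions.

## 2 Dynamic Primal-Dual Regularization

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the largest absolute row sum, and $e$ for a vector of ones. The diagonal matrices formed from $x$ and $z$ are $X$ and $Z$, and $\Theta=XZ^{-1}$. A square matrix is split as $G=\operatorname{diag}(G)+\operatorname{off}(G)$. The columns of $A$ indexed by $\mathcal B$ form the matrix $A_{\mathcal B}$, whose pseudo-inverse is $A_{\mathcal B}^+$. For a scalar $t$, we put $t_+=\max\{t,0\}$ and $[t]=\min\{t_+,1\}$. The iteration counter $k$ is omitted when a single iteration is discussed.

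### 2.2 Problem Formulation

Let $A\in\mathbb R^{m\times n}$ be non-zero and let $Q\succeq0$. We consider the problem

$$\min_x\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{P}$$

Our only standing assumption is that (P) has an optimal solution. With a triple $(x,y,z)$ we associate $w=(x,y)$ and the residual $r=(u,v)$, where

$$u=c+Qx-A^Ty-z,\qquad v=Ax-b .$$

The triple is *complementary* if $x,z\ge0$ and $x^Tz=0$. It is optimal if, in addition, $r=0$. We denote by $\mathcal S$ the set of pairs $w$ that come from optimal triples.

### 2.3 The Newton System

Given $x,z>0$ and symmetric matrices $R_p,R_d\succeq0$, the regularized Newton system of [13] reads

$$\begin{bmatrix}-(Q+R_p)&A^T&I\\ A&R_d&0\\ Z&0&X\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\\ \Delta z\end{bmatrix}=\begin{bmatrix}u\\ -v\\ \sigma\mu e-XZe\end{bmatrix}. \tag{2.1}$$

This system is always consistent. Indeed, its normal equations have the matrix $A(Q+\Theta^{-1}+R_p)^{-1}A^T+R_d$, whose range contains the range of $A$, and their right-hand side lies in the range of $A$. If there are several solutions, any of them may be used.

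Let $R$ be the block-diagonal matrix with blocks $R_p,R_d$, and let

$$f=(Q\Delta x-A^T\Delta y-\Delta z,\ A\Delta x).$$

A step of length $\alpha$ changes the residual to $r+\alpha f$. We have

$$r+f=-R\,\Delta w,\qquad f^T\Delta w=\Delta x^TQ\Delta x-\Delta x^T\Delta z. \tag{2.2}$$

The first identity is equivalent to the first two block rows of (2.1).

### 2.4 The Algorithmic Framework

**Algorithm 1.** Fix $\gamma\in(0,1)$, $0<\underline\sigma\le\bar\sigma<1$ and $\Gamma\in(0,\infty]$. Start from any $x_0,z_0>0$, $y_0$ and $\mu_0>0$ satisfying

$$\gamma\mu\le x_jz_j\le\mu/\gamma,\qquad j=1,\dots,n. \tag{2.3}$$

For $k=0,1,2,\dots$, perform the following steps.

1. If $\|r_k\|^2\le\Gamma\mu_k$, choose $\sigma_k\in[\underline\sigma,\bar\sigma]$ (a *reducing* iteration). Otherwise set $\sigma_k=1$ (a *waiting* iteration).
2. Choose $R_p,R_d\succeq0$ and solve (2.1).
3. Put $\mu(\alpha)=(1-\alpha+\alpha\sigma_k)\mu_k$. Let $\alpha_k\in(0,1]$ be the largest number such that $x_k+\alpha\Delta x$, $z_k+\alpha\Delta z$ and $\mu(\alpha)$ satisfy (2.3) for all $\alpha\in[0,\alpha_k]$.
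4. Take the step of length $\alpha_k$ in $(x,y,z)$, and set $\mu_{k+1}=\mu(\alpha_k)$.

As in [13], the proximal centre moves at every iteration. The implementation in [13] takes separate primal and dual steps by a fraction-to-the-boundary rule. We use a common step and the wide neighbourhood (2.3) instead. The test in Step 1 is an optional safeguard in the spirit of [7], which keeps $\mu$ from outrunning the residual. It is switched off by taking $\Gamma=\infty$.

### 2.5 The Regularization Matrices

The matrices in Step 2 may depend on the history of the run in any way. We only require

$$\theta\rho I\preceq R_p\preceq\rho I,\qquad\theta\delta I\preceq R_d\preceq\delta I, \tag{2.4}$$

for some fixed $\rho,\delta>0$ and $\theta\in[0,1]$. The value $\theta=1$ gives a static regularization, while $\theta=0$ imposes upper bounds only.

**Motivation**

Consider the problem with one variable, zero objective and the constraint $ax=a$, whose solution is $(x,y)=(1,0)$. Take exact proximal steps near this solution, so that $z=0$. A step with $(R_p,R_d)=(\rho,0)$ sends $(x,y)$ to $(1,-\rho(x-1)/a)$. A further step with $(R_p,R_d)=(0,\delta)$ gives the point

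$$\Big(1-\frac{\rho\delta}{a^2}(x-1),\ 0\Big).$$

Either regularization, if kept fixed, solves the problem in two steps. Alternating between them fails to reduce the error when $\rho\delta\ge a^2$. We will show that nothing worse happens in general, once $1/|a|$ is replaced by the following constant.

Call $d\in\mathbb R^n$ *admissible* if there is $\eta\in\mathbb R^m$ such that $d_j(A^T\eta-Qd)_j>0$ whenever $d_j\ne0$. Let $\chi=\chi(A,Q)$ be the least constant for which

$$\|d\|\le\chi\|Ad\|\qquad\text{for every admissible }d. \tag{2.5}$$

The quantity that decides convergence is

$$\omega=(1-\theta)\sqrt{\rho\delta}\;\chi .$$

For $Q=0$, $\chi$ is the bound on weighted pseudo-inverses that goes back to Dikin, Stewart [19] and Todd [20]. For the quadratic case, see [5]. We include a proof of the known facts that we need.

**Lemma 2.1.** *We have $\chi(A,0)=\max_{\mathcal B}\|A_{\mathcal B}^+\|$, where $\mathcal B$ ranges over the maximal sets of linearly independent columns. Moreover, $\chi(A,Q)$ is finite for every $Q\succeq0$.*

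**Proof** Let $Q=0$. Every vector supported on linearly independent columns is admissible, which gives one inequality.

Conversely, let $d$ be admissible and put $g=A^T\eta$. Consider the polyhedron of all $d'$ such that $Ad'=Ad$, $d'_jd_j\ge0$ for all $j$, and $d'_j=0$ whenever $d_j=0$. On this polyhedron $\sum_j|g_j||d'_j|=\eta^TAd$, so it is bounded. Each vertex is supported on linearly independent columns, and hence has norm at most $\max_{\mathcal B}\|A_{\mathcal B}^+\|\,\|Ad\|$. The same bound holds for $d$, which is a convex combination of the vertices.

For general $Q=FF^T$, put

$$\hat A=\begin{bmatrix}A&0\\F^T&-I\end{bmatrix}.$$

If $d$ is admissible for $(A,Q)$, then $(d,F^Td)$ is admissible for $(\hat A,0)$, with multiplier $(\eta,-F^Td)$. Its image under $\hat A$ is $(Ad,0)$. Hence $\chi(A,Q)\le\chi(\hat A,0)$. ∎

For example, $\chi(A,0)\le m$ if $A$ is totally unimodular, and $\chi(A,Q)\le\chi(A,0)$ if $Q$ is diagonal.

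We will use the following normalization. For $t>0$, replace $(A,b,y,R_d)$ by $(tA,tb,y/t,t^2R_d)$. This preserves (2.1) and (2.3), and replaces $(\delta,\chi)$ by $(t^2\delta,\chi/t)$. Hence we can arrange that $\rho=\delta$ without changing $\omega$. We then write

$$\bar\rho=\tfrac12(1+\theta)\rho,\qquad\ell=(1-\theta)\rho .$$

With this notation $\omega=\ell\chi$, and (2.4) becomes

$$\|R-\bar\rho I\|\le\ell/2. \tag{2.6}$$

## 3 Convergence Analysis

We first view each iterate as an exact solution of an auxiliary problem. We then construct an approximate potential for the solutions of that problem, and use it to derive a descent inequality.

### 3.1 The Value Function

For $\bar x,\bar z\ge0$, consider the convex function

$$h(\xi)=\sum_{j=1}^n\bar z_j(\bar x_j-\xi_j)_+ .$$

For $\xi\ge0$ we have $0\le h(\xi)\le\bar x^T\bar z$. We write $h_k$ for the function built from $x_k,z_k$. Define

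$$p_h(u,v)=\max\big\{(u-c)^T\xi-\tfrac12\xi^TQ\xi-h(\xi)\ :\ A\xi=b+v,\ \xi\ge0\big\} \tag{3.1}$$

on the polyhedron $\mathcal D=\mathcal U\times\mathcal V$, where

$$\mathcal U=\{c+Q\xi-A^T\eta-\zeta:\ \xi\in\mathbb R^n,\ \eta\in\mathbb R^m,\ \zeta\ge0\},\qquad\mathcal V=\{A\xi-b:\ \xi\ge0\}.$$

The set $\mathcal D$ contains every residual $r_k$. It also contains $0$, because (P) is solvable.

For a function $p$ on $\mathcal D$ and points $r=(u,v)$, $r'=(u',v')$, let

$$\Lambda(r,r')=p(u',v)-p(u,v').$$

Note that $\Lambda(r',r)=-\Lambda(r,r')$. We call $w$ a *slope* of $p$ at $r$ if

$$\Lambda(r,r')\ge w^T(r'-r)\qquad\text{for all }r'\in\mathcal D .$$

**Lemma 3.1.** *The function $p=p_h$ is finite and continuous on $\mathcal D$, convex in $u$ and concave in $v$. It has a slope at every point, and*

$$|p(u,v)-p(u',v)-p(u,v')+p(u',v')|\le\chi\|u-u'\|\|v-v'\| . \tag{3.2}$$

*Moreover, $w_k$ is a slope of $p_{h_k}$ at $r_k$. For $h=0$, every element of $\mathcal S$ is a slope at $0$.*

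**Proof** On $\mathcal D$, problem (3.1) is feasible, and it is bounded by weak duality. It can be written as a convex quadratic program, so it has a solution $\xi$ and a multiplier $\eta$. These are characterized by feasibility and

$$u-c-Q\xi+A^T\eta\in\partial(h+\iota)(\xi), \tag{3.3}$$

where $\iota$ is the indicator function of the non-negative orthant. Convexity in $u$ and concavity in $v$ are standard, as are the inequalities

$$p(u',v)\ge p(u,v)+\xi^T(u'-u),\qquad p(u,v')\le p(u,v)-\eta^T(v'-v).$$

Thus $(\xi,\eta)$ is a slope. Since $-z_k\in\partial h_k(x_k)$, the pair $w_k$ satisfies (3.3) for $h_k$ at $r_k$. The elements of $\mathcal S$ satisfy it for $h=0$ at $0$.

To prove (3.2), subtract $\frac\nu2\|\xi\|^2$ from the objective, with $\nu>0$. The solution $\xi(u,v)$ is now unique, and it is the gradient in $u$ of the new value function. Let $d=\xi(u,v)-\xi(u,v')$, and let $\eta,\eta'$ be the corresponding multipliers. Since $h+\iota$ is convex and separable, subtracting the two optimality conditions gives

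$$d_j\big(A^T(\eta-\eta')-Qd\big)_j\ge\nu d_j^2,\qquad j=1,\dots,n.$$

Hence $d$ is admissible, and $\|d\|\le\chi\|v-v'\|$ by (2.5). Integrating along the segment from $u'$ to $u$, and then letting $\nu\to0$, we obtain (3.2).

Finally, conjugates and partial minima of convex piecewise linear-quadratic functions are again piecewise linear-quadratic when they are proper. Such functions are continuous relative to their domains [18, 10.21, 11.14, 11.32]. Thus $p(\cdot,0)$ and $p(0,\cdot)$ are continuous. By (3.2), the remainder $p(u,v)-p(u,0)-p(0,v)$ is locally Lipschitz, so $p$ is continuous. ∎

### 3.2 An Approximate Potential

The natural candidate for a potential is the integral of the slopes along the segment from $0$ to $r$. However, $h$ changes at every iteration, so we need a potential that depends on $h$ in a Lipschitz manner. We therefore use an averaged Riemann sum. Fix $\varepsilon\in(0,1)$ and define, for $p=p_h$,

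$$\Phi_h(r)=\frac1\varepsilon\int_{-\varepsilon}^1\Lambda\big([\tau]r,\ [\tau+\varepsilon]r\big)\,d\tau . \tag{3.4}$$

Since $|p_h-p_{h'}|\le\sup_{\xi\ge0}|h-h'|$, we have

$$|\Phi_h(r)-\Phi_{h'}(r)|\le\frac4\varepsilon\sup_{\xi\ge0}|h(\xi)-h'(\xi)|. \tag{3.5}$$

**Lemma 3.2.** *The number $W_k=w_k^Tr_k-\Phi_{h_k}(r_k)$ satisfies*

$$0\le W_k\le\|r_k\|\operatorname{dist}(w_k,\mathcal S)+\frac4\varepsilon x_k^Tz_k .$$

**Proof** Fix $h$ and $r\in\mathcal D$, and choose a slope $w(t)$ at $tr$ for each $t\in[0,1]$. For $s<t$, the definition of a slope gives

$$(t-s)\,w(s)^Tr\le\Lambda(sr,tr)\le(t-s)\,w(t)^Tr .$$

In particular, $w(t)^Tr$ is non-decreasing. Since $\int_{-\varepsilon}^1([\tau+\varepsilon]-[\tau])\,d\tau=\varepsilon$, we get

$$w(0)^Tr\le\Phi_h(r)\le w(1)^Tr .$$

The upper bound, with $h=h_k$, shows that $W_k\ge0$. The lower bound, with $h=0$, together with (3.5), gives $\Phi_{h_k}(r_k)\ge r_k^Tw^*-\frac4\varepsilon x_k^Tz_k$ for every $w^*\in\mathcal S$. ∎

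The next lemma says that a slope differs from the gradient of $\Phi_h$ essentially by a skew-symmetric term. This is the source of the sharp constant.

**Lemma 3.3.** *Let $0<\alpha\le1$, let $r$ and $r+\alpha f$ belong to $\mathcal D$, and let $w$ be a slope of $p_h$ at $r$. Put $\hat r=r+f/2$. Then, for every real $\lambda$,*

$$\alpha\,w^Tf\le\Phi_h(r+\alpha f)-\Phi_h(r)+\alpha E_\lambda,$$

*where*

$$E_\lambda=\chi\|f\|\Big(\|r+\lambda f\|+\varepsilon\|\hat r\|+\frac\varepsilon2\|f\|\Big).$$

**Proof** We work in the linear span of $\mathcal D$ and omit the subscript $h$. Suppose first that $p$ is a smooth convex-concave function satisfying (3.2). Then $G=(\nabla_up,-\nabla_vp)$ is a slope at every point, and the mixed Hessian $M=\nabla^2_{uv}p$ has norm at most $\chi$.

Let $\Sigma=\{(s,t)\in[0,1]^2:|s-t|\le\varepsilon\}$. We differentiate (3.4) with respect to $u$, and substitute $s=\tau+\varepsilon$ in the first term and $s=\tau$ in the second. This gives

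$$\varepsilon\nabla_u\Phi=\int_{1-\varepsilon}^1\nabla_up(u,tv)\,dt+\int_0^1s\Big(\nabla_up(su,[s-\varepsilon]v)-\nabla_up(su,[s+\varepsilon]v)\Big)ds .$$

We write the last difference as an integral of $M$ and treat $v$ in the same way, to obtain

$$\begin{aligned}\nabla_u\Phi&=\frac1\varepsilon\int_{1-\varepsilon}^1\nabla_up(u,tv)\,dt-\frac1\varepsilon\iint_\Sigma s\,M(su,tv)\,v\,ds\,dt,\\ \nabla_v\Phi&=-\frac1\varepsilon\int_{1-\varepsilon}^1\nabla_vp(su,v)\,ds+\frac1\varepsilon\iint_\Sigma t\,M(su,tv)^Tu\,ds\,dt .\end{aligned}$$

Define

$$\bar M=\frac1\varepsilon\iint_\Sigma\frac{s+t}2\,M(su,tv)\,ds\,dt.$$

The band $\Sigma$ has area at most $2\varepsilon$ and is symmetric about $(\frac12,\frac12)$. Hence $\|\bar M\|\le\chi$.

In the formula for $\nabla_u\Phi$, the first term differs from $\nabla_up(u,v)$ by at most $\frac\varepsilon2\chi\|v\|$. The second differs from $-\bar Mv$ by at most the same amount, since $\iint_\Sigma|s-t|\,ds\,dt\le\varepsilon^2$. The corresponding estimates hold for $\nabla_v\Phi$. Therefore, at every point $r'\in\mathcal D$,

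$$\|G(r')-\nabla\Phi(r')-Jr'\|\le\varepsilon\chi\|r'\|,\qquad J=\begin{bmatrix}0&\bar M\\-\bar M^T&0\end{bmatrix}.$$

The matrix $J$ depends on $r'$, is skew-symmetric, and has norm at most $\chi$.

Apply this at $r(\tau)=r+\tau f$, for $0\le\tau\le\alpha$. By skew-symmetry, $f^TJr(\tau)=f^TJ(r+\lambda f)$. Also $\|r(\tau)\|\le\|\hat r\|+\|f\|/2$. Since $G(r(\tau))$ is a slope at $r(\tau)$, it follows that

$$\frac{\Lambda(r,r(\tau))}\tau\le f^TG(r(\tau))\le\frac d{d\tau}\Phi(r(\tau))+E_\lambda .$$

Thus, for $0<\tau_0<\alpha$,

$$\int_{\tau_0}^\alpha\frac{\Lambda(r,r(\tau))}\tau\,d\tau\le\Phi(r(\alpha))-\Phi(r(\tau_0))+\alpha E_\lambda . \tag{3.6}$$

We now remove the smoothness assumption. Let $\varphi$ be a smooth probability density with compact support in the relative interior of $\mathcal D$. For $0<\nu<1$, set

$$p^\nu(r')=\int p_h\big((1-\nu)r'+\nu r''\big)\,\varphi(r'')\,dr'' .$$

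This function is smooth on a neighbourhood of $\mathcal D$, is convex-concave, and satisfies (3.2). Since $p_h$ is continuous, $p^\nu\to p_h$ uniformly on compact subsets of $\mathcal D$ as $\nu\to0$. Inequality (3.6) involves only function values on a compact set, so it holds for $p_h$.

For $p_h$, the integrand in (3.6) is at least $w^Tf$. Letting $\tau_0\to0$ completes the proof. ∎

### 3.3 The Descent Inequality

We first collect the consequences of the step-length rule. For a given iteration, let $\pi_j=\Delta x_j\Delta z_j$ and $\Pi=\sum_j|\pi_j|$.

**Lemma 3.4.** *The step length $\alpha=\alpha_k$ is well defined, and $x_{k+1},z_{k+1}>0$. Moreover,*

$$\alpha(\Pi+\mu)\ge(1-\gamma)\underline\sigma\mu,\qquad\alpha^2\Pi\le\frac{n\mu}\gamma,\qquad\Delta x^T\Delta z\le\frac{n\mu}{2\gamma^3}-\Pi, \tag{3.7}$$

*and*

$$\sup_{\xi\ge0}|h_{k+1}(\xi)-h_k(\xi)|\le\alpha\Big(\frac{n\mu}\gamma+3\sqrt{n\mu\Pi/\gamma}\Big). \tag{3.8}$$

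**Proof** After a step of length $t$, the $j$-th complementarity product is

$$(1-t)x_jz_j+t\sigma\mu+t^2\pi_j .$$

Hence (2.3) is preserved as long as

$$t\max_j|\pi_j|\le(1-\gamma)\underline\sigma\mu . \tag{3.9}$$

This shows that $\alpha$ is well defined, and that either $\alpha=1$ or $\alpha\Pi\ge(1-\gamma)\underline\sigma\mu$. The first bound in (3.7) follows. The products stay positive along the step, so the variables do too.

At $t=\alpha$, both the product and the sum of its first two terms lie in $(0,\mu/\gamma]$. Thus $\alpha^2|\pi_j|\le\mu/\gamma$, which gives the second bound.

The numbers $z_j\Delta x_j$ and $x_j\Delta z_j$ have product $x_jz_j\pi_j$, and their sum is at most $\mu/\gamma$ in absolute value. Therefore

$$\pi_j\le\frac\mu{4\gamma^3},\qquad z_j|\Delta x_j|+x_j|\Delta z_j|\le\frac\mu\gamma+2\sqrt{\mu|\pi_j|/\gamma}.$$

The first of these inequalities gives the third bound in (3.7).

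The $j$-th term of $h_k$ changes by at most $\alpha(z_j|\Delta x_j|+x_j|\Delta z_j|)+\alpha^2|\pi_j|$, and $\alpha^2|\pi_j|\le\alpha\sqrt{\mu|\pi_j|/\gamma}$. Summing over $j$ and using the Cauchy-Schwarz inequality yields (3.8). ∎

**Lemma 3.5.** *Suppose that (2.4) holds for all $k\ge k_0$. There are numbers $V_k$ and constants $\beta,C>0$ such that, for $k\ge k_0$,*

$$\beta\|r_k\|^2\le V_k\le C\big(\|r_k\|^2+\|r_k\|\operatorname{dist}(w_k,\mathcal S)+\mu_k\big), \tag{3.10}$$

$$V_{k+1}\le V_k-\beta\mu_k+C\alpha_k\big(\mu_k+\|r_k\|^2\big). \tag{3.11}$$

*If $\omega<1$, then (3.11) can be strengthened to*

$$V_{k+1}\le V_k-\beta\mu_k+\alpha_k\big(C\mu_k-\beta\|r_k\|^2\big). \tag{3.12}$$

*The constants depend only on $n,\gamma,\underline\sigma,\rho,\delta,\theta$ and $\chi$.*

**Proof** Of Step 1 we will use only that $\sigma_k\in[\underline\sigma,1]$. The normalization of Section 2.5 changes norms by bounded factors, so we may assume that $\rho=\delta$. If $\theta=1$, we decrease it slightly while keeping $\omega<1$. Then $\kappa=\ell/(2\bar\rho)$ belongs to $(0,1]$.

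If $\omega<1$, choose $\varepsilon\in(0,1)$ such that $(1+3\varepsilon)\omega<1$. Otherwise take $\varepsilon=1/(6\omega)$. Define

$$V_k=W_k+\frac{\|r_k\|^2}{2\kappa\ell}.$$

Lemma 3.2 and (2.3) give (3.10).

Now fix an iteration. Write $r^+=r+\alpha f$, $\hat r=r+f/2$ and

$$N=\kappa\|\hat r\|^2+\frac{\|f\|^2}{4\kappa}.$$

We will use the elementary bounds

$$\|f\|\|\hat r\|\le N,\qquad\|f\|^2\le4N,\qquad\|r\|^2\le2N/\kappa . \tag{3.13}$$

*The sector inequality.* Let $g=r+f$ and $d=-\bar\rho\Delta w$. By (2.2) and (2.6), $\|g-d\|\le\kappa\|d\|$, that is,

$$\|g\|^2+(1-\kappa^2)\|d\|^2\le2g^Td .$$

We insert $\|d\|^2\ge2\hat r^Td-\|\hat r\|^2$ and use $\hat r=g-f/2$, to get

$$\|g\|^2-(1-\kappa^2)\|\hat r\|^2\le2\kappa^2g^Td+(1-\kappa^2)f^Td . \tag{3.14}$$

Expanding the squares shows that the left-hand side equals

$$\kappa^2\|\hat r\|^2+\frac{3-2\alpha}4\|f\|^2+\frac{\|r^+\|^2-\|r\|^2}{2\alpha}.$$

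The first two terms add up to at least $\kappa N$. Multiply (3.14) by $\alpha/(\kappa\ell)$, and use $g=r^++(1-\alpha)f$ and $2\kappa^2\bar\rho=\kappa\ell$. This gives

$$\frac{\|r^+\|^2-\|r\|^2}{2\kappa\ell}+\frac{\alpha N}\ell\le-\alpha\,\Delta w^Tr^+-\alpha\psi\,f^T\Delta w, \tag{3.15}$$

where

$$\psi=1-\alpha+\frac{1-\kappa^2}{2\kappa^2}\in\big[1-\alpha,\ \kappa^{-2}\big].$$

*The potential.* We have $w_{k+1}^Tr_{k+1}-w_k^Tr_k=\alpha\Delta w^Tr^++\alpha w^Tf$. Thus Lemma 3.3 and (3.5) give

$$W_{k+1}-W_k\le\alpha\,\Delta w^Tr^++\alpha E_\lambda+\frac4\varepsilon\sup_{\xi\ge0}|h_{k+1}-h_k| .$$

When we add this to (3.15), the terms $\Delta w^Tr^+$ cancel. By (2.2), $-f^T\Delta w\le\Delta x^T\Delta z$. Hence

$$V_{k+1}-V_k\le\alpha\Big(E_\lambda-\frac N\ell\Big)+\alpha\psi\,\Delta x^T\Delta z+\frac4\varepsilon\sup_{\xi\ge0}|h_{k+1}-h_k| . \tag{3.16}$$

*The first term of (3.16).* If $\omega<1$, take $\lambda=\frac12$. By (3.13), $E_{1/2}\le(1+3\varepsilon)\chi N$, so

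$$E_{1/2}-\frac N\ell\le-\frac{\kappa\big(1-(1+3\varepsilon)\omega\big)}{2\ell}\,\|r\|^2 .$$

If $\omega\ge1$, take $\lambda=0$. Since $3\varepsilon\chi=1/(2\ell)$, we get

$$E_0-\frac N\ell\le2\chi\|r\|\sqrt N-\frac N{2\ell}\le2\ell\chi^2\|r\|^2 .$$

*The remaining terms of (3.16).* Below, $C_1$ and $C_2$ are constants with the dependence stated in the lemma. If $\alpha\le\frac12$, then $\psi\ge\frac12$. If $\alpha>\frac12$, then $\Pi\le4n\mu/\gamma$ by (3.7). In both cases, the third bound of (3.7) gives

$$\psi\,\Delta x^T\Delta z\le C_1\mu-\Pi/2.$$

By (3.8) and the arithmetic-geometric mean inequality, the last term of (3.16) is at most $\alpha(C_2\mu+\Pi/4)$. Using the first bound of (3.7), the two terms add up to at most

$$(C_1+C_2)\alpha\mu-\frac{\alpha\Pi}4\le\Big(C_1+C_2+\frac14\Big)\alpha\mu-\frac{(1-\gamma)\underline\sigma}4\,\mu .$$

This proves (3.11) and (3.12). ∎

Notice that the term $-\beta\mu_k$ carries no factor $\alpha_k$. Even a very short step makes progress, and this is why no bound on the Newton directions is needed.

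### 3.4 Convergence Below the Threshold

We need a theorem of Robinson [15]. It states that if the graph of a set-valued map $S$ between Euclidean spaces is a finite union of polyhedra, then there is a constant $L_0$ such that $\operatorname{dist}(w,S(0))\le L_0\|r\|$ for all sufficiently small $r$ and all $w\in S(r)$. We apply it to the map that sends $r$ to the pairs $w$ coming from complementary triples with residual $r$. For this map, $S(0)=\mathcal S$.

Given an iterate, let $\xi=\min\{x,z\}$ componentwise, so that $\|\xi\|^2\le x^Tz\le n\mu/\gamma$. The triple $(x-\xi,y,z-\xi)$ is complementary, and its residual is $r+(\xi-Q\xi,-A\xi)$. Hence there are $\varrho,L_1>0$ such that

$$\|r_k\|^2+\mu_k\le\varrho\quad\Longrightarrow\quad\operatorname{dist}(w_k,\mathcal S)^2\le L_1\big(\|r_k\|^2+\mu_k\big). \tag{3.17}$$

**Theorem 3.1.** *Let (P) be solvable, and suppose that the matrices in Algorithm 1 satisfy (2.4) for all sufficiently large $k$.*

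1. *If $\Gamma=\infty$, then $\mu_k\to0$, whatever the value of $\omega$.*
2. *Let $\omega<1$. There is a finite $\Gamma_0$, depending only on $n,\gamma,\underline\sigma,\rho,\delta,\theta$ and $\chi$, such that for every $\Gamma\in[\Gamma_0,\infty]$,*
$$x_k^Tz_k\to0,\qquad r_k\to0,\qquad\operatorname{dist}(w_k,\mathcal S)\to0 .$$
3. *If $\omega<1$ and $\Gamma_0\le\Gamma<\infty$, these three sequences converge R-linearly. If also $\theta>0$, then $(x_k,y_k,z_k)$ converges R-linearly to an optimal triple.*

**Proof** For part 1, suppose that $\mu_k\ge\mu_\infty>0$ for all $k$. Every iteration is reducing, so $\sum_k\alpha_k<\infty$. By (3.10) and (3.11), for large $k$,

$$V_{k+1}\le(1+C\alpha_k/\beta)V_k-\beta\mu_\infty/2 .$$

Hence $V_k$ is bounded. Since $\alpha_k\to0$, it eventually decreases by at least $\beta\mu_\infty/4$ at every iteration. This contradicts $V_k\ge0$.

For part 2, let $\Gamma_0=C/\beta$ and

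$$U_k=V_k+\frac{C\mu_k}{1-\bar\sigma}.$$

In a waiting iteration, the last bracket of (3.12) is non-positive. In a reducing iteration, $\mu_k-\mu_{k+1}\ge(1-\bar\sigma)\alpha_k\mu_k$. In both cases, for large $k$,

$$U_{k+1}\le U_k-\beta\mu_k . \tag{3.18}$$

Therefore $\mu_k\to0$, and so $x_k^Tz_k\to0$. Since $\mu_{k+1}\ge\underline\sigma^{\,\alpha_k}\mu_k$, we must have $\sum_k\alpha_k=\infty$.

By (3.10) and (3.17), there is $L$ such that

$$V_k\le U_k\le L\big(\|r_k\|^2+\mu_k\big)\qquad\text{whenever }\|r_k\|^2+\mu_k\le\varrho . \tag{3.19}$$

Thus $\|r_k\|^2+\mu_k\ge\min\{\varrho,V_k/L\}$, and (3.12) gives

$$V_{k+1}\le V_k-\alpha_k\big(\beta\min\{\varrho,V_k/L\}-(C+\beta)\mu_k\big).$$

Fix $a>0$ and let $k$ be large. While $V_k\ge a$, each iteration decreases $V_k$ by at least a fixed multiple of $\alpha_k$. If $V_k<a$, then $V_{k+1}<2a$. Since $\sum_k\alpha_k=\infty$, we conclude that $\limsup V_k\le2a$. Hence $V_k\to0$, and part 2 follows from (3.10) and (3.17).

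For part 3, note that there are infinitely many reducing iterations, because $\mu_k\to0$. Given a large $k$, let $k'\le k$ be the last reducing iteration. Then $\mu_k\ge\underline\sigma\mu_{k'}$, and (3.18) and (3.19) give

$$U_k\le U_{k'}\le L(1+\Gamma)\mu_{k'}\le L(1+\Gamma)\mu_k/\underline\sigma .$$

Substituting this into (3.18), we obtain

$$U_{k+1}\le\Big(1-\frac{\beta\underline\sigma}{L(1+\Gamma)}\Big)U_k.$$

The three linear rates follow. Finally, (2.2) gives

$$R(w_k-w_{k+1})=r_{k+1}-(1-\alpha_k)r_k.$$

If $\theta>0$, the steps $w_{k+1}-w_k$ therefore decay geometrically. Hence $w_k$ converges R-linearly, and so does $z_k=c+Qx_k-A^Ty_k-u_k$. ∎

The same argument applies when the sub-problems are solved exactly. The variable metric proximal method of multipliers generates complementary triples satisfying

$$r_{k+1}=-R\,(w_{k+1}-w_k), \tag{3.20}$$

where $R$ may change with $k$.

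**Theorem 3.2.** *Let (P) be solvable, and consider complementary triples satisfying (3.20) and (2.4). If $\omega<1$, then $r_k$ and $\operatorname{dist}(w_k,\mathcal S)$ converge to zero R-linearly.*

**Proof** Let $(\Delta x,\Delta y,\Delta z)$ be the difference of two consecutive triples. Then (2.2) holds, and $\Delta x^T\Delta z\le0$ by complementarity. Moreover, $w_k$ satisfies (3.3) at $r_k$ with $h=0$.

We repeat the derivation of (3.16) with $h_k=0$ and $\alpha=1$. This gives $V_{k+1}\le V_k-\beta\|r_k\|^2$, together with (3.10) for $\mu_k=0$. Hence $r_k\to0$. Robinson's theorem then gives $V_k\le L\|r_k\|^2$ for large $k$, and the linear rates follow. ∎

## 4 Sharpness and Applications

### 4.1 Failure Above the Threshold

We now show that Algorithm 1 can fail when $\omega>1$. It does so arbitrarily close to a non-degenerate solution, while taking full steps. Let $Q=0$, and let $\mathcal B$ attain the maximum in Lemma 2.1.

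**Theorem 4.1.** *Let $\omega>1$. Suppose that either $\theta=0$, or the smallest singular value of $A_{\mathcal B}$ is multiple. Then there is a solvable linear program with constraint matrix $A$ which has the following property. For any parameters of Algorithm 1, there are a starting point and a rule for choosing positive definite matrices satisfying (2.4), such that*

$$\alpha_k=1\quad\text{for all }k,\qquad\inf_k\|r_k\|>0 .$$

*On the same problem, iteration (3.20) also admits a run satisfying (2.4) with $\inf_k\|r_k\|>0$.*

**Proof** Our construction will work for all choices $\sigma_k\in[\underline\sigma,1]$, so we may normalize $\rho=\delta$. Let $\mathcal N$ be the complement of $\mathcal B$, and set

$$b=A_{\mathcal B}e,\qquad c_{\mathcal B}=0,\qquad c_{\mathcal N}=e.$$

An optimal triple is given by $x^*_{\mathcal B}=e$, $x^*_{\mathcal N}=0$, $y^*=0$ and $z^*=c$.

*Two scalar sequences.* We first find sequences $\mathsf u_k,\mathsf v_k$ for which the ratios

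$$\frac{\mathsf u_{k+1}}{\mathsf v_k-\mathsf v_{k+1}},\qquad\frac{\mathsf v_{k+1}}{\mathsf u_{k+1}-\mathsf u_k} \tag{4.1}$$

take finitely many values, all in the open disc with centre $\chi\bar\rho$ and radius $\omega/2$.

If $\theta=0$, this disc meets the real line in $(0,\omega)$. Choose $0<t<1-1/\omega$ and put

$$(\mathsf u_0,\mathsf v_0)=(-t,1),\qquad(\mathsf u_{k+1},\mathsf v_{k+1})=(\mathsf v_k,-\mathsf u_k).$$

The ratios take the values $1/(1-t)$ and $t/(1+t)$. In this case we set $q=1$.

Otherwise, let $\zeta=\chi\bar\rho+\mathrm i/2$, which lies in the disc because $\omega>1$. Put

$$\mathsf v_k=(\zeta/\bar\zeta)^k,\qquad\mathsf u_k=-\mathrm i\,\mathsf v_k .$$

Since $1-\zeta/\bar\zeta=-\mathrm i/\bar\zeta$, both ratios equal $\zeta$. In this case we set $q=2$ and identify $\mathbb C$ with $\mathbb R^2$.

In both cases, $|\mathsf u_k|^2+|\mathsf v_k|^2$ is a positive constant, and the denominators in (4.1) are bounded away from zero.

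*A run with exact steps.* The smallest singular value of $A_{\mathcal B}$ is $1/\chi$. Let $P\in\mathbb R^{n\times q}$ contain $q$ orthonormal right singular vectors for this value, padded with zeros on $\mathcal N$. Let $Y\in\mathbb R^{m\times q}$ contain the matching left singular vectors. For a small $a>0$, define

$$u_k=aP\mathsf u_k,\qquad v_k=aY\mathsf v_k,$$

$$\tilde x_k=x^*+a\chi P\mathsf v_k,\qquad\tilde y_k=-a\chi Y\mathsf u_k,\qquad\tilde z_k=c-A^T\tilde y_k-u_k .$$

Then $\tilde x_k$ vanishes on $\mathcal N$ and $\tilde z_k$ vanishes on $\mathcal B$. Their other components are $1+O(a)$. Thus $(\tilde x_k,\tilde y_k,\tilde z_k)$ is complementary, and its residual is $r_k=(u_k,v_k)$. Here and below, implied constants are independent of $k$, $a$ and $\mu_0$.

By the choice of the ratios (4.1), there is $\beta_0>0$ such that

$$\|g-\bar\rho d\|\le\frac\ell2\|d\|-\beta_0a \tag{4.2}$$

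for both pairs $(g,d)=(u_{k+1},\tilde x_k-\tilde x_{k+1})$ and $(g,d)=(v_{k+1},\tilde y_k-\tilde y_{k+1})$.

Whenever $\|g-\bar\rho d\|<\frac\ell2\|d\|$, there is a symmetric matrix with spectrum in $(\theta\rho,\rho)$ that maps $d$ to $g$. One such matrix is $\bar\rho I+sH$, where $s=\|g-\bar\rho d\|/\|d\|$ and $H$ is a Householder reflection, or the identity, with $sHd=g-\bar\rho d$. Applying this to the two pairs proves the claim about (3.20).

*A run of Algorithm 1.* We now produce interior iterates with the same residuals $r_k$. Consider a triple with residual $r_k$ and with $y$ in the range of $A$, which equals the range of $A_{\mathcal B}$. Its components $x_{\mathcal N},z_{\mathcal B}$ can be prescribed freely. They determine the others through

$$A_{\mathcal B}(x-\tilde x_k)_{\mathcal B}=-A_{\mathcal N}x_{\mathcal N},\qquad A_{\mathcal B}^T(y-\tilde y_k)=-z_{\mathcal B},\qquad(z-\tilde z_k)_{\mathcal N}=-A_{\mathcal N}^T(y-\tilde y_k).$$

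Hence

$$(x,y,z)=(\tilde x_k,\tilde y_k,\tilde z_k)+O\big(\|(x_{\mathcal N},z_{\mathcal B})\|\big). \tag{4.3}$$

Start with $x_{\mathcal N}=\mu_0e$ and $z_{\mathcal B}=\mu_0e$, where $0<\mu_0\le a^2$. For small $a$, this point is positive and satisfies (2.3).

Suppose inductively that iterate $k$ has residual $r_k$, satisfies (2.3), has $y$ in the range of $A$, and has $x_{\mathcal B},z_{\mathcal N}\ge\frac12e$. Then $(x_{\mathcal N},z_{\mathcal B})=O(\mu)$. Define a direction, with $\Delta y$ in the range of $A$, by the third block row of (2.1) together with

$$-A^T\Delta y-\Delta z=u_{k+1}-u_k,\qquad A\Delta x=v_{k+1}-v_k .$$

These equations are solvable, since $v_{k+1}-v_k$ lies in the range of $A$. Let $K$ be the norm of this direction, and mark the point reached by a full step with a plus sign. The third block row gives

$$z_jx_j^+=\sigma\mu-x_j\Delta z_j\quad(j\in\mathcal N),\qquad x_jz_j^+=\sigma\mu-z_j\Delta x_j\quad(j\in\mathcal B).$$

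Thus $(x^+_{\mathcal N},z^+_{\mathcal B})=O(\mu(1+K))$. Applying (4.3) at $k$ and at $k+1$, we get $K=O(a+\mu(1+K))$. Since $\mu\le a^2$, it follows for small $a$ that

$$K=O(a),\qquad(\Delta x_{\mathcal N},\Delta z_{\mathcal B})=O(\mu),\qquad\pi_j=O(a\mu).$$

Consequently (3.9) holds for $t=1$, and the full step is accepted.

By (4.3), both the old and the new point are within $O(a^2)$ of their complementary counterparts. For small $a$, the margin in (4.2) therefore ensures that $\|g-\bar\rho d\|<\frac\ell2\|d\|$ for the pairs $(u_{k+1},-\Delta x)$ and $(v_{k+1},-\Delta y)$. Choose $R_p$ and $R_d$ by the Householder construction above.

Then $r_{k+1}=-R\Delta w$, so by (2.2) our direction solves (2.1). It is the only solution, because $R\succ0$. The new point satisfies the induction hypothesis, which completes the proof. ∎

Theorems 3.1 and 4.1 together have two consequences.

1. If only upper bounds are imposed, the threshold for linear programs with any given matrix $A$ is exactly
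$$\rho\delta=\chi(A,0)^{-2}.$$
Below it, the method converges for all $b$ and $c$ for which (P) is solvable. Above it, the method can fail.
2. For any $A$, the block-diagonal matrix with two copies of $A$ has the same value of $\chi$ and satisfies the multiplicity assumption. Hence the condition $\omega<1$ cannot be relaxed to $\omega<\omega_0$ with $\omega_0>1$, for any $\theta<1$.

### 4.2 The Non-Diagonal Regularization of Pougkakiotis and Gondzio

The rule of [13] uses a threshold that starts at 1, decreases with $\mu_k$, and is kept above a small floor $t_{\min}\in(0,1]$. We write it as $t_k=\max\{\mu_k/\mu_0,\,t_{\min}\}$. In this sub-section, $\mathcal N$ denotes the set of columns satisfying

$$\Theta_{jj}\max\{\|AA^T\|_\infty,\|QQ^T\|_\infty\}\le t_k,$$

and $\mathcal B$ is its complement. Let $Q_{\mathcal N}$ and $Q_{\mathcal{BN}}$ be the corresponding blocks of $Q$, and put

$$D=\big(\Theta_{\mathcal N}^{-1}+\operatorname{diag}(Q_{\mathcal N})+\|Q_{\mathcal N}\|_\infty I\big)^{-1}.$$

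The dual matrix and the two diagonal blocks of the primal matrix are

$$\begin{aligned}R_d&=\|D\|\,\|A_{\mathcal N}A_{\mathcal N}^T\|_\infty I-\operatorname{off}(A_{\mathcal N}DA_{\mathcal N}^T),\\ R_{p\mathcal N}&=\|Q_{\mathcal N}\|_\infty I-\operatorname{off}(Q_{\mathcal N}),\\ R_{p\mathcal B}&=\|D\|\,\|Q_{\mathcal{BN}}Q_{\mathcal{BN}}^T\|_\infty I+\operatorname{off}(Q_{\mathcal{BN}}DQ_{\mathcal{BN}}^T).\end{aligned}$$

When $\mathcal N$ is empty, the matrices $t_kI$ are used instead. For linear programs, $R_p=0$ at all iterations.

Each displayed matrix has the form $sI\pm\operatorname{off}(G)$ with $0\preceq G\preceq sI$. Since also $0\preceq\operatorname{diag}(G)\preceq sI$, it lies between $0$ and $2sI$. We have $D\preceq\Theta_{\mathcal N}$, and a symmetric matrix $G$ of order $q$ satisfies $\|G\|\le\|G\|_\infty\le\sqrt q\,\|G\|$. Hence

$$0\preceq R_d\preceq2\sqrt m\,t_kI,\qquad0\preceq R_p\preceq2\max\{\|Q\|_\infty,\sqrt n\,t_k\}I . \tag{4.4}$$

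#### 4.2.1 Linear Programming

**Theorem 4.2.** *For every solvable linear program and every floor $t_{\min}$, Algorithm 1 with the matrices of [13] satisfies the conclusions of Theorem 3.1(2), provided that $\Gamma$ is sufficiently large or infinite. For sufficiently large finite $\Gamma$, the convergence is R-linear.*

**Proof** Since $R_p=0$, condition (2.4) holds with $\theta=0$, $\delta=2\sqrt m$ and any $\rho>0$. Choose $\rho$ so small that $\omega<1$, and apply Theorem 3.1. ∎

The same proof covers every bounded regularization that acts on only one block.

#### 4.2.2 Quadratic Programming

**Theorem 4.3.** *Let (P) be solvable, and suppose that*

$$4\sqrt m\;t_{\min}\max\{\|Q\|_\infty,\sqrt n\,t_{\min}\}\;\chi(A,Q)^2<1 .$$

*Then Algorithm 1, with $\Gamma=\infty$ and the matrices of [13], satisfies the conclusions of Theorem 3.1(2).*

**Proof** The matrices are bounded by (4.4), so $\mu_k\to0$ by Theorem 3.1(1). Hence $t_k=t_{\min}$ for all large $k$. From then on, (4.4) gives (2.4) with $\theta=0$ and $\omega<1$, and Theorem 3.1(2) applies. ∎

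The block $R_{p\mathcal N}$ can be as large as $Q$, and in general it does not tend to zero. It is harmless because the threshold involves only the product $\rho\delta$.

## 5 Conclusions

We have determined how much the regularization of an interior point method may fluctuate within the bounds (2.4). The matrices may be non-diagonal and may change arbitrarily at every iteration, provided that $(1-\theta)\sqrt{\rho\delta}\,\chi<1$. The constant 1 cannot be increased, either for the interior point method or for the proximal method of multipliers. Within Algorithm 1, the matrices of [13] give convergence on every solvable linear program. They do so on every solvable convex quadratic program once the floor is small enough in terms of $A$ and $Q$ alone.

Several questions remain open. Our linear rate involves an error-bound constant of the problem, so it is not a polynomial complexity bound. We have not treated the boundary case $\omega=1$, or separate primal and dual step lengths. The matrices in Theorem 4.1 are chosen adversarially, and we do not know whether the particular formulas of [13] can fail when the floor is too large. Finally, for a fixed non-zero $Q$, or for $\theta>0$ with a simple smallest singular value, the threshold of an individual problem matrix may exceed the one proved here.
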